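\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf The Order of the Least Safety Margin for\\ Delayed Integrators with Rate-bounded Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines, up to universal constant factors, the safety margin that an input delay makes unavoidable.
The plant is an $n$-dimensional integrator that starts at rest, with known delay $\tau$, exact measurements and unconstrained input.
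The rate of its uncertainty is at most $b_h$ plus $L$ times its speed.
With $\eps=1-2L\tau/\pi$, the least margin over all causal controllers has order $b_h\tau^2(\eps+n^{-2})^{-3/2}$ for every $n\ge1$ and every $\eps\ge-c\,n^{-2}$, where $c>0$ is universal.
The critical delay exceeds $\pi/(2L)$ by a relative amount of order exactly $n^{-2}$, and by at most five percent.
The upper bound uses a disturbance observer with a nonlinear correction, whose existence is proved non-constructively.
For $\eps>0$, an explicit linear observer with finite gain achieves the margin $9b_h\tau^2\eps^{-3/2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Control barrier functions (CBFs) turn a safety requirement into a constraint on the input \cite{ames}.
Under model uncertainty, the constraint has to be tightened by a margin, and much of the research on robust CBFs aims to make this margin small.

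Disturbance observers (DOBs) do so by estimating the uncertainty, so that the margin only has to cover the estimation error \cite{dasmurray,alan,wang,dasburdick}.
Alan, Molnar, Da\c{s}, Ames and Orosz \cite{alan} obtained a steady-state margin inversely proportional to the observer gain, assuming that the uncertainty has a bounded rate along the closed-loop trajectory.
They also showed, by linearizing a truck model, that input delay restricts this gain and that their stability region vanishes at a critical delay.
Delays have been treated with predictors \cite{molnar,kiss}, delay estimators \cite{kim}, integral quadratic constraints \cite{seiler} and classical margins \cite{mousavi}.
These works certify particular designs.
They do not say how much of the resulting conservativeness is unavoidable.

Limits that hold for all controllers are known in other settings.
Unknown Lipschitz dynamics were studied in discrete time in \cite{xie} and under sampling in \cite{xue}.
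The optimal linear attenuation of a disturbance through a delay is a classical $H^\infty$ problem \cite{foias}.
Nonlinear control does not improve on linear control for certain unstructured dynamic uncertainties \cite{poolla}, whereas it can for time-varying parametric ones \cite{blanchini}.

This paper finds the order of the least margin over all causal controllers.
We consider $n$ outputs with integrator dynamics, a known delay $\tau$, exact measurements and no input bounds.
The rate of the uncertainty may grow with the speed of the output, with coefficient $L$, as it does for state-dependent uncertainty.
Theorem~\ref{thm:main} gives matching bounds in every dimension, for all delays up to slightly beyond $\pi/(2L)$.
They exhibit two effects that, to our knowledge, are new.
First, the margin grows with exponent $3/2$ as $\tau$ approaches $\pi/(2L)$, until it reaches order $n^3$.
Second, a nonlinear observer passes the $H^\infty$ limit $\pi/(2L)$ in every finite dimension, by a relative amount of order $n^{-2}$, and no controller improves on this order.

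Section~\ref{sec:prelim} formulates the problem.
Section~\ref{sec:observer} constructs the observer.
Section~\ref{sec:main} proves the matching bounds and derives a CBF guarantee.
Section~\ref{sec:discussion} treats linear and finite-gain designs, and Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $y\in\R^n$ be the output on which safety depends, with dynamics:
\begin{equation}\label{eq:system}
\dot y(t)=u(t-\tau)+b(t),
\end{equation}
where $\tau>0$ and $b$ collects all terms other than the input.
Unless stated otherwise, the system starts at rest: $y(0)=b(0)=0$ and $u=0$ on $[-\tau,0)$.
The Euclidean norm is written $|\cdot|$.

\begin{assumption}\label{ass:rate}
The function $b$ is locally absolutely continuous and, for known $L,b_h>0$:
\begin{equation}\label{eq:rate}
|\dot b(t)|\le L|\dot y(t)|+b_h\quad\text{for almost all }t\ge0.
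\end{equation}
\end{assumption}

The assumption of \cite{alan} corresponds to $L=0$.
An uncertainty $b(t)=p(y(t),t)$ satisfies \eqref{eq:rate} under any controller if $p$ has Lipschitz constants $L$ in $y$ and $b_h$ in $t$.
The class \eqref{eq:rate} also contains uncertainties with memory, such as $\dot b=\Delta(t)\dot y$ with $\|\Delta(t)\|\le L$.
We call $b$ \emph{admissible} if it satisfies Assumption~\ref{ass:rate}.

A \emph{controller} is any map from continuous outputs to locally integrable inputs such that $u$ on $[0,t]$ depends only on $y$ on $[0,t]$.
It may be nonlinear, adaptive or discontinuous.
It renders a set $\mathcal C=\{y\mid h(y)\ge0\}$ \emph{safe} if $y(t)\in\mathcal C$ for all $t\ge0$ and all admissible $b$.
The \emph{least margin} and the \emph{critical delay} are:
\begin{equation}
R_n\triangleq\inf_{\text{controllers}}\ \sup_{\text{admissible }b}\ \sup_{t\ge0}|y(t)|,
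\qquad \tau_{\rm cr}(n)\triangleq\sup\{\tau\mid R_n<\infty\}.
\end{equation}
By scaling, $R_n/(b_h\tau^2)$ depends only on $n$ and $L\tau$, and it is nondecreasing in $L\tau$.
The choice $|b(t)|=b_ht$ in a fixed direction gives $R_n\ge b_h\tau^2/2$.

\begin{example}\label{ex:truck}
The truck in \cite{alan} has headway $D$ and speed $v$, with $\dot D=v_1-v$ and $\dot v=u(t-\tau)-a(t)-cv^2$.
Its barrier is $h=D-D_{\rm sf}-Tv$.
Up to constant offsets, $h$ obeys \eqref{eq:system} with $n=1$, input $-Tu$ and $b=v_1-v+Ta+Tcv^2$.
With $\kappa=1/T$ we have $\dot v=\kappa(v_1-v-\dot h)$.
Hence, for $0\le v\le1/(Tc)$:
\[
|\dot b|\le\kappa|\dot h|+|\dot v_1|+T|\dot a|+\kappa|v_1-v|.
\]
So \eqref{eq:rate} holds with $L=\kappa$ in any operating range where the last three terms are bounded.
\end{example}

Outside the examples, $c$ and $C$ denote positive universal constants that may change between occurrences.
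In particular, they do not depend on $n$.
Besides Doob's maximal inequalities, we use two facts about a finite martingale with differences $X_i$ and final value $M=\sum_iX_i$:
\begin{equation}\label{eq:mart}
\mathbb P\Big[\big(\textstyle\sum_i|X_i|^2\big)^{1/2}>x\Big]\le\dfrac{3\,\E|M|}{x},
\qquad
\E|M|\le C\,\E\big(\textstyle\sum_i|X_i|^2\big)^{1/2}.
\end{equation}
The first is Burkholder's inequality for real martingales \cite{burkholder}.
The second is Davis's inequality, which holds in Hilbert spaces \cite{marinelli}.

\section{Disturbance Observer}\label{sec:observer}

In this section $\tau=1$.
Let $N$ be a multiple of $8$, put $d=1/N$, and hold the input constant between the instants $t_j=jd$.
Then $b(t_j)$ is the left derivative of $y$ minus the acting input, so it is known at time $t_j$.
The task of the observer is to predict it at time $t_{j-N}$.
We work with the sampled rates:
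\[
q_j\triangleq\big(b(t_{j+1})-b(t_j)\big)/d .
\]

Let $\ell^2$ be the space of sequences $(x_j)_{j\ge0}$ in $\R^n$ with norm $\|x\|^2=d\sum_j|x_j|^2$.
For an index set $J$, $\|x\|_J$ restricts the sum to $J$, and $\ell^2J$ is the subspace of sequences supported on $J$.
Define:
\[
\vartheta=\frac{\pi}{2N+1},\quad \gamma=\frac{d}{2\sin(\vartheta/2)},\quad
\varphi_l=\cos\big((l+\tfrac12)\vartheta\big)\ \ (0\le l<N),\quad
\psi_l=\sin(l\vartheta)\ \ (1\le l\le N),
\]
with $\varphi_l=\psi_l=0$ for other indices.
Note that $2/\pi\le\gamma\le(2/\pi)(1+Cd)$.
Let $\Phi(x)=\sum\varphi_lx^l$ and $\Psi(x)=\sum\psi_lx^l$.
Let $B$ be the causal convolution with generating function $\Psi/\Phi$, so that $B\varphi=\psi$, and put $\K=(B\ell^2)^\perp$.
This filter is the classical Carath\'eodory--Fej\'er extremal \cite{sarason}, a sampled counterpart of the solution in \cite{foias}.

\begin{lemma}\label{lem:linear}
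The following statements hold.
\begin{itemize}
\item[(a)] $B$ is an isometry of $\ell^2$, and $\dim\K=nN$. The prediction $d\sum_{i<j}q_i-\gamma(Bq)_j$ of $b(t_j)$ depends only on the $q_i$ with $i<j-N$.
\item[(b)] Let $q\in\ell^2[k,\infty)$, and let $\varphi_{\cdot-k}\zeta$ be its orthogonal projection onto $\{\varphi_{\cdot-k}\zeta'\mid\zeta'\in\R^n\}$. Then $\|q-\varphi_{\cdot-k}\zeta\|^2\le\frac43\|Bq\|^2_{(k+N,\infty)}$.
\item[(c)] Let $I=[0,4N)$, $Z\in\K$, $e=Z+Bq$, and $|q_j|\le2|e_j|+w_j$ on $I$. Then $\|e\|_I\le C(\|Z\|+\|w\|_I)$ and $\|Z\|\le C(\|e\|_{[0,N]}+\|w\|_{[0,N]})$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The coefficients of $\Phi$ are positive and strictly decreasing.
By the Enestr\"om--Kakeya theorem, $\Phi$ has no zero in the closed unit disk.
Since $\psi_{N-l}=\varphi_l$, we have $\Psi(x)=x^N\Phi(1/x)$.
Hence $\Psi/\Phi$ is a Blaschke product of degree $N$, which gives the first two claims.
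The identity $\psi_l=(d/\gamma)\sum_{i<l}\varphi_i$ for $l\le N$ shows that the kernel of $B$ is $0$ at lag $0$ and $d/\gamma$ at lags $1,\dots,N$.
This gives the third claim.

(b) The $N\times N$ lower triangular matrix of ones has singular values $1/(2\sin((2i-1)\vartheta/2))$, $1\le i\le N$.
So the map from $q$ on $[k,k+N)$ to $Bq$ on $(k,k+N]$ has largest singular value $1$, with singular vectors $\varphi$ and $\psi$.
Its other singular values are at most $1/(1+2\cos\vartheta)\le1/2$.
Thus $\|Bq\|^2_{[0,k+N]}\le\|\varphi_{\cdot-k}\zeta\|^2+\frac14\|q-\varphi_{\cdot-k}\zeta\|^2$.
Subtracting this from $\|Bq\|^2=\|q\|^2$ proves (b).

(c) Split $I$ into $32$ intervals $J$ of length $N/8$.
By (a) and Young's inequality:
\[
\|e\|_J\le\|Z\|+\|q\|_{[0,\min J)}+\|q\|_J/(8\gamma),\qquad 1/(8\gamma)<1/5 .
\]
Inserting the bound on $q$ and proceeding from left to right gives the first inequality.

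Next, consider the $x\in\ell^2[0,N]$ whose components are orthogonal to $\psi$.
By the singular values above, $\|B^*x\|\le\|x\|/2$.
So the projection of $x$ onto $\K$ has squared norm at least $\frac34\|x\|^2$.
These $x$ form a space of dimension $nN$, hence $Z$ is the projection of one of them.
Then $\|Z\|^2=\ip{Z}{x}\le\|Z\|_{[0,N]}\|x\|$, which yields $\|Z\|\le\frac2{\sqrt3}\|Z\|_{[0,N]}$.
Finally, $\|Z\|_{[0,N]}\le\|e\|_{[0,N]}+\|q\|_{[0,N]}$.
\end{proof}

An element $Z\in\K$ represents the prediction error still to come from past rates.
Indeed, if $q\in\ell^2[0,T)$, then $Z+Bq$ is orthogonal to $B\ell^2[T,\infty)$.
The tail of any sequence with this orthogonality property, shifted from $T$ to $0$, lies in $\K$.

The filter $B$ is lossless.
We now add a nonlinear term that dissipates a fraction of order $n^{-2}$ of the stored energy.
A \emph{correction} is a map $q\mapsto\rho$ from $\ell^2I$ to the finite-dimensional space $\K'=(B\ell^2[4N,\infty))^\perp$ such that $\rho_j=0$ for $j<N$ and $\rho_j$ depends only on the $q_i$ with $i<j-N$.

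\begin{lemma}\label{lem:nonlinear}
There are a universal integer $K$, divisible by $8$, and a universal $c_0>0$ with the following property.
If $N$ is a multiple of $Kn$, then for each $Z\in\K$ there is a correction such that, for all $q\in\ell^2I$ and $e=Z+Bq$:
\begin{equation}\label{eq:gain}
\|e+\rho\|^2+\|\rho\|^2\le\|e\|^2-\frac{c_0}{n^2}\|Z\|^2+\frac1{16}\big\||q|-|e|\big\|_I^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $Z=0$ take $\rho=0$.
Otherwise, scale so that $\|Z\|=1$.
Put $w_j=\big||q_j|-|e_j|\big|$ on $I$, and $w_j=0$ elsewhere.

\emph{Step 1: reduction to random rates.}
This step is the minimax device of online prediction \cite{abernethy}.
Inequality \eqref{eq:gain} reads:
\begin{equation}\label{eq:payoff}
2\|\rho\|^2+2\ip{\rho}{e}+c_0n^{-2}-\|w\|^2/16\le0 .
\end{equation}
For each $q$, its solutions $\rho\in\K'$ form a compact set.
Each causality constraint is closed and involves at most two sequences $q$.
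By Tychonoff's theorem, it suffices to treat finite sets of sequences $q$.
On such a set the corrections form a finite-dimensional space.
The left sides of \eqref{eq:payoff} are convex on this space, and their maximum is coercive.
By the minimax theorem, it suffices to satisfy \eqref{eq:payoff} in expectation for each finitely supported law of $q$.

Fix such a law, and let $\F_k$ be generated by $q_0,\dots,q_k$.
For a random sequence $x$, write $x^{(-1)}=\E x$ and $x^{(k)}=\E[x|\F_k]-\E[x|\F_{k-1}]$ for $0\le k<4N$.
Let $P_k$ be the orthogonal projection onto $\K'\cap\ell^2(k+N,\infty)$.
Then $\rho=-\frac12\sum_kP_ke^{(k)}$ is a correction, where terms are set to zero on histories of probability zero.
It gives $\E[2\|\rho\|^2+2\ip{\rho}{e}]=-\frac12\sum_k\E\|P_ke^{(k)}\|^2$.
It therefore remains to prove that $\eta\ge c/n$, where:
\[
\eta^2\triangleq\textstyle\sum_k\E\|P_ke^{(k)}\|^2+\E\|w\|^2 .
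\]
We may assume $\eta\le1$.
By Lemma~\ref{lem:linear}(c), $\|e\|_I+\|q\|\le C(1+\|w\|)$.

\emph{Step 2: $q$ and $e$ are close to moving averages of one martingale.}
The kernel of $P_k$ is $\ell^2[0,k+N]+B\ell^2[4N,\infty)$.
So there is $q'\in\ell^2[4N,\infty)$ such that $e^{(k)}+Bq'$ equals $P_ke^{(k)}$ on $(k+N,\infty)$.

For $0\le k\le3N$ we have $q^{(k)}\in\ell^2[k,\infty)$ and $e^{(k)}=Bq^{(k)}$.
Lemma~\ref{lem:linear}(b), applied to $q^{(k)}+q'$, gives a vector $\zeta_k$ for which:
\[
\|q^{(k)}-\varphi_{\cdot-k}\zeta_k\|_I^2\le\tfrac43\|P_ke^{(k)}\|^2,\qquad
\|e^{(k)}-\psi_{\cdot-k}\zeta_k\|_I^2\le\tfrac43\|P_ke^{(k)}\|^2 .
\]
Since $[k,k+N)\subset I$, the vector $\zeta_k$ is a fixed linear function of $q^{(k)}$.
It is thus a martingale difference.
For $k=-1$ we have $q^{(-1)}+q'=B^*(e^{(-1)}+Bq')$, and $B^*$ is an anticausal contraction.
Hence both $q^{(-1)}$ and $e^{(-1)}$ have norm at most $\|P_{-1}e^{(-1)}\|$ on $[N,4N)$.

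Define $q^\circ_j=\sum_k\varphi_{j-k}\zeta_k$ and $e^\circ_j=\sum_k\psi_{j-k}\zeta_k$ for $N\le j\le3N$.
Orthogonality of martingale differences gives:
\begin{equation}\label{eq:approx}
\E\|q-q^\circ\|^2_{[N,3N]}+\E\|e-e^\circ\|^2_{[N,3N]}\le C\eta^2 .
\end{equation}
Let $S=\max_{j\le3N}|\sum_{k\le j}\zeta_k|$.
Since $\|\varphi\|^2\ge1/2$, Doob's inequality gives $\E S^2\le4\sum_k\E|\zeta_k|^2\le C\,\E\|q\|^2\le C$.
Summation by parts gives $|q_j^\circ|,|e_j^\circ|\le2S$.
With $A_j=|q_j^\circ|^2-|e_j^\circ|^2$, \eqref{eq:approx} and the Cauchy--Schwarz inequality yield:
\begin{equation}\label{eq:A}
d\textstyle\sum_{j=N}^{3N}\E|A_j|\le C\eta .
\end{equation}
The sine and cosine weights also imply:
\begin{equation}\label{eq:rec}
q^\circ_j-q^\circ_{j-1}=\varphi_0\zeta_j-\tfrac d\gamma e^\circ_j,\qquad
e^\circ_{j+1}-e^\circ_j=\tfrac d\gamma q^\circ_j-\varphi_0\zeta_{j-N}.
\end{equation}

\emph{Step 3: the martingale increments are small and nearly orthogonal.}
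Let $H=Kn$ and fix $j\in[N,2N]$.
Put $s_i=j+iN/H$ for $0\le i\le H$, and $a_j=\sum_{i=0}^H\E|A_{s_i}|$.
For $0\le i<H$, abbreviate $s=s_i$ and $t=s_{i+1}$, and define:
\[
X_i=\varphi_0\sum_{k=s-N}^{t-N-1}\zeta_k,\qquad
U_i=\ip{X_i}{\E[e^\circ_t|\F_s]}=\sum_{k=t-N}^{s}\psi_{t-k}\ip{X_i}{\zeta_k}.
\]
By \eqref{eq:rec}, $q^\circ_t-q^\circ_s$ is a martingale increment plus a vector of norm at most $CS/H$.
Also $|e^\circ_s-e^\circ_t-X_i|\le CS/H$.
Therefore:
\[
\E\big[|q^\circ_t|^2-|q^\circ_s|^2\,\big|\,\F_s\big]\ge-\tfrac CH\E[S^2|\F_s],\qquad
|e^\circ_s|^2-|e^\circ_t|^2\ge|X_i|^2+2\ip{X_i}{e^\circ_t}-\tfrac CHS^2 .
\]
Condition the second inequality on $\F_s$ and add it to the first.
With $G_i=CS^2/H+|A_s|+|A_t|$, this gives $|X_i|^2+2U_i\le\E[G_i|\F_s]$.
Now $X_i$ is $\F_{t-N-1}$-measurable, and $\E[U_i|\F_{t-N-1}]=0$.
Consequently:
\begin{equation}\label{eq:XU}
|X_i|^2\le\E[G_i|\F_{t-N-1}],\qquad \E|U_i|=2\,\E\max\{U_i,0\}\le\E G_i .
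\end{equation}

Split $\{0,\dots,H-1\}$ into its lower and upper half.
Let $Q_i^2=\sum\ip{X_i}{X_{i'}}^2$, summed over the $i'>i$ in the same half as $i$.
The first $N/2$ weights in $U_i$ are monotone and lie in $[\frac12,1]$.
Every partial sum of $U_i$ has $L^1$ norm at most $\E|U_i|$.
Summation by parts then bounds the $L^1$ norm of $\sum_{i'}\ip{X_i}{X_{i'}}$, over the same $i'$, by $C\,\E|U_i|$.
By \eqref{eq:mart} and \eqref{eq:XU}:
\begin{equation}\label{eq:Q}
\mathbb P\big[\max\{Q_i,|X_i|^2\}>x\big]\le C\,\E G_i/x .
\end{equation}

\emph{Step 4: $\R^n$ has no room for $Kn$ such increments.}
We claim that:
\begin{equation}\label{eq:small}
\E|e^\circ_j|\le C\big(K^{-1/12}+a_j^{1/2}\big).
\end{equation}
Since $\E|e_j^\circ|\le C$, we may assume $a_j\le1$.
Then $\sum_i\E G_i\le C$.
Call $i$ \emph{good} if $\max\{Q_i,|X_i|^2\}\le K^{1/3}/H$.
Any symmetric $n\times n$ matrix $W$ satisfies $(\operatorname{tr}W)^2\le n\operatorname{tr}W^2$.
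Apply this to $W=\sum X_iX_i^\top$, summed over the good indices of one half:
\[
\Big(\sum|X_i|^2\Big)^2\le n\sum_{i,i'}\ip{X_i}{X_{i'}}^2\le n\cdot\frac H2\cdot\frac{3K^{2/3}}{H^2}=\frac32K^{-1/3}.
\]

Let $\beta\in[0,1]$ be the fraction of indices that are not good.
By \eqref{eq:Q}, $\E\beta\le CK^{-1/3}$.
Let $S^*=\max_k\E[S^2|\F_k]$.
By \eqref{eq:XU}, these indices contribute to $\sum_i|X_i|^2$ at most $C\beta S^*$ plus a nonnegative variable of mean at most $2a_j$.
Doob's weak inequality gives $\E(S^*)^{2/3}\le C$.
H\"older's inequality then gives:
\[
\E(\beta S^*)^{1/2}\le(\E\beta^2)^{1/4}\big(\E(S^*)^{2/3}\big)^{3/4}\le CK^{-1/12}.
\]
Altogether, $\E(\sum_i|X_i|^2)^{1/2}\le C(K^{-1/12}+a_j^{1/2})$.
The weights $\psi$ vary by at most $2/H$ over the indices that make up one $X_i$.
So $e^\circ_j$ is a combination of the $X_i$ with deterministic coefficients in $[0,2]$, plus a remainder of $L^2$ norm at most $C/H$.
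Davis's inequality \eqref{eq:mart} now proves \eqref{eq:small}.

\emph{Step 5: conclusion.}
By \eqref{eq:A}, $d\sum_{j=N}^{2N}a_j\le CH\eta$.
Using $|e_j^\circ|\le2S$, the Cauchy--Schwarz inequality and \eqref{eq:small}:
\begin{equation}\label{eq:upper}
\big(\E\|e^\circ\|_{[N,2N]}\big)^2\le2\,\E S\cdot d\textstyle\sum_{j=N}^{2N}\E|e_j^\circ|\le C\big(K^{-1/12}+(H\eta)^{1/2}\big).
\end{equation}
On the other hand, let $Z'\in\K$ be the tail from index $N$ of $Z+B(q1_{[0,N)})$.
Then:
\[
\|Z'\|^2=1+\|q\|^2_{[0,N)}-\|e\|^2_{[0,N)}\ge1-C\|w\|(1+\|w\|).
\]
Lemma~\ref{lem:linear}(c), applied from index $N$, gives $\|Z'\|\le C(\|e\|_{[N,2N]}+\|w\|)$.
Hence $\|e\|_{[N,2N]}+\|w\|\ge c$ for every $q$.
By \eqref{eq:approx}, $\E\|e^\circ\|_{[N,2N]}\ge c-C\eta$.
None of these constants depends on $K$.
For a large universal $K$, comparison with \eqref{eq:upper} gives $H\eta\ge c$, that is, $\eta\ge c/(Kn)$.
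\end{proof}

\begin{remark}
An uncertainty that uses its whole rate budget must match $|q_j|$ to $|e_j|$ at every instant.
It can do so and stay unpredictable only by moving in new orthogonal directions all the time.
In $\R^n$ it runs out of directions, and the correction exploits the predictable part that results.
\end{remark}

\section{Main Result}\label{sec:main}

We apply Lemma~\ref{lem:nonlinear} on consecutive blocks of $4N$ samples, starting from $Z=0$.
On each block we put $\bar e=Z+Bq+\rho$.
The tail of $\bar e$ lies in $\K$ and serves as the state $Z^+$ of the next block.
Over the whole time axis, $\bar e$ equals $Bq$ plus the sum of the corrections.
By Lemma~\ref{lem:linear}(a), the prediction $\hat b_j\triangleq b(t_j)-\gamma\bar e_j$ is available at time $t_{j-N}$, and it is zero for $j<N$.
For $\tau=1$, the controller is:
\begin{equation}\label{eq:controller}
u(t)=-\hat b_{j+N}-\alpha y(t_j),\qquad t\in[t_j,t_{j+1}).
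\end{equation}

\begin{theorem}\label{thm:main}
There are universal constants $c_1\in(0,1/20)$ and $C_1$ with the following property.
Consider system \eqref{eq:system}, starting at rest, under Assumption~\ref{ass:rate}, in any dimension $n\ge1$.
Put $\eps=1-2L\tau/\pi$ and $\delta=\eps+n^{-2}$.
\begin{itemize}
\item If $\eps\ge-c_1n^{-2}$, then:
\begin{equation}\label{eq:law}
\tfrac1{300}\,b_h\tau^2\delta^{-3/2}\le R_n\le C_1b_h\tau^2\delta^{-3/2}.
\end{equation}
After rescaling time, the upper bound is achieved by \eqref{eq:controller} with suitable $N$ and $\alpha$.
\item If $\eps\le-\min\{n^{-2},1/20\}$, then $R_n=\infty$.
\end{itemize}
In particular:
\begin{equation}\label{eq:critical}
\frac{\pi}{2L}\Big(1+\frac{c_1}{n^2}\Big)\le\tau_{\rm cr}(n)\le\frac{\pi}{2L}\Big(1+\min\Big\{\frac1{n^2},\frac1{20}\Big\}\Big).
\end{equation}
\end{theorem}

\begin{proof}
By scaling, let $\tau=b_h=1$.

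\emph{Part 1: the upper bound.}
Here $L\le2$ and $n^{-2}/2\le\delta\le2$.
Let $N$ be a multiple of $Kn$ and let $0<\alpha\le1$.
Put $z_j=\dot y(t_j^+)/\gamma$, $x_j=y(t_j)/\gamma$ and $x^-_j=x_{j-N}$, with $x_j=z_j=0$ for $j<0$.
Then \eqref{eq:controller} gives $\bar e=z+\alpha x^-$.
Between samples $\ddot y=\dot b$, so Gr\"onwall's inequality yields, on $[t_j,t_{j+1})$:
\[
|\dot b|\le p_j\triangleq\theta|z_j|+2,\qquad \theta\triangleq L\gamma{\rm e}^{Ld}\le\min\{2,\ 1-\eps+Cd\}.
\]
Thus $|q_j|\le p_j$, and $x_{j+1}-x_j=d(z_j+r_j)$ with $|r_j|\le2dp_j$.

Consider one block, re-indexed as $I$.
Norms of $q,p,z,x^-$ and $r$ are taken over $I$.
Let $Y=\|z\|^2$, let $Y^-$ be its value on the preceding block, and put:
\[
W=Y+Y^-+1,\qquad F=\|\rho\|^2+\alpha^2\|x^-\|^2,\qquad V=\|Z\|^2+\alpha|x_0|^2 .
\]
The sequence $e=Z+Bq$ equals $z+\alpha x^--\rho$ on $I$.
Hence:
\[
\big||q|-|e|\big|\le(p-|q|)+\big|p-|z|\big|+\alpha|x^-|+|\rho| .
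\]
Insert this into \eqref{eq:gain}, and use $\|e\|^2=\|Z\|^2+\|q\|^2$ and $|q|^2+(p-|q|)^2\le p^2$:
\begin{equation}\label{eq:inner}
\|Z^+\|^2+\|\bar e\|_I^2\le(1-c_0n^{-2})\|Z\|^2+\|p\|^2+\tfrac14\big\|p-|z|\big\|^2+\tfrac14\alpha^2\|x^-\|^2-\tfrac34\|\rho\|^2 .
\end{equation}

To bound $\|\bar e\|_I$ from below, we use the identity:
\[
2d\ip{z_j}{x_j^-}=|x_{j+1}|^2-|x_j|^2-\ip{x_{j+1}-x_j}{x_{j+1}+x_j-2x_j^-}-2d\ip{r_j}{x_j^-}.
\]
The total variation of $x$ over this block and the preceding one is at most $CW^{1/2}$.
Moreover, $2\alpha\|r\|\|x^-\|\le\frac14\alpha^2\|x^-\|^2+Cd^2W$.
Therefore:
\begin{equation}\label{eq:outer}
\|\bar e\|_I^2\ge Y+\tfrac34\alpha^2\|x^-\|^2+\alpha\big(|x_{4N}|^2-|x_0|^2\big)-C(\alpha+d^2)W .
\end{equation}
Let $V^+$ be the value of $V$ on the next block.
Combining \eqref{eq:inner} and \eqref{eq:outer} gives:
\begin{equation}\label{eq:V}
V^+-V\le-c_0n^{-2}\|Z\|^2-gY-\tfrac12F+C(\alpha+d^2)W+C(Y^{1/2}+1),
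\end{equation}
where $g=1-\theta^2-\frac14(1-\theta)^2=\frac14(1-\theta)(3+5\theta)\ge\min\{\eps/2,4\eps\}-Cd$.

Since $|q|\le2|e|+2|z-e|+2$ and $\|z-e\|_I^2\le2F$, Lemma~\ref{lem:linear}(c) gives:
\[
Y\le C(\|Z\|^2+F+1),\qquad \|Z\|^2\le C(Y+F+1).
\]
It follows that, with $\eps_+=\max\{\eps,0\}$:
\[
c_0n^{-2}\|Z\|^2+\tfrac12\eps_+Y+\tfrac14F\ge c\,(\eps_++n^{-2})(\|Z\|^2+Y)-C .
\]
We have $g\ge\frac12\eps_+-4c_1n^{-2}-Cd$.
The last two terms are absorbed if $c_1$ and $d/\delta$ are below a small universal constant.
The bound on the variation of $x$ gives $\|x^-\|^2\ge2|x_0|^2-CW$, which we use in the remaining $F/4$.
Applying Young's inequality to $CY^{1/2}$, we obtain from \eqref{eq:V}, for a universal $c_2>0$:
\[
V^+-V\le-c_2\delta(\|Z\|^2+Y)-\tfrac12\alpha^2|x_0|^2+C(\alpha+d^2)(Y+Y^-)+C/\delta .
\]
Take $\alpha$ to be a small universal multiple of $\delta$, and $N$ so large that $C(\alpha+d^2)\le c_2\delta/4$.
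Then $\hat V=V+\frac12c_2\delta Y^-$ satisfies $\hat V^+\le(1-c\delta)\hat V+C/\delta$.
It starts from zero, so $\hat V\le C\delta^{-2}$ on every block.
Hence $|x_0|^2+Y\le C\delta^{-3}$ on every block, and $|y(t)|\le C\delta^{-3/2}$ for all $t$.

\emph{Part 2: an adversary that uses $m$ directions.}
Fix a controller and an integer $m$ with $2\le m\le n$.
Define $\chi(s)=\sin(\frac\pi{2m}-2s)/\sin\frac\pi{2m}$ on $[0,\frac\pi{2m})$, and extend it periodically.
On this interval:
\begin{equation}\label{eq:trig}
\textstyle\sum_{i=0}^{m-1}\cos^2\big(s+\frac{i\pi}{2m}\big)=\frac{m+\chi(s)}2,\qquad
\sum_{i=0}^{m-1}\sin^2\big(s+\frac{i\pi}{2m}\big)=\frac{m-\chi(s)}2 .
\end{equation}
Since $|\chi|\le1$ and $\chi$ is odd about the midpoint of each period:
\[
L_m\triangleq\int_0^{\pi/2}\sqrt{\frac{m-\chi}{m+\chi}}\,{\rm d}s=\int_0^{\pi/2}\frac{m\,{\rm d}s}{\sqrt{m^2-\chi^2}}\le\frac{\pi}{2\sqrt{1-m^{-2}}}.
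\]
Let $\Theta$ solve $\dot\Theta=L_m\sqrt{(m+\chi(\Theta))/(m-\chi(\Theta))}$ with $\Theta(0)=0$.
Then $\Theta(t+\frac1m)=\Theta(t)+\frac\pi{2m}$.

Put $s_j=j/m$, and call $j\ge0$ \emph{active} on $[s_j,s_j+1)$.
We will choose unit vectors $\nu_j$, any $m$ consecutive ones being orthonormal.
With sums over the active indices, define:
\[
\lambda(t)=\sum_j\cos\Theta(t-s_j)\,\nu_j,\qquad
\mu(t)=\dot\Theta(t)\sum_j\sin\Theta(t-s_j)\,\nu_j,\qquad
\dot b=(L|\dot y|+1)\frac{\lambda}{|\lambda|}.
\]
This $b$ is admissible.
For $t\ge1$, \eqref{eq:trig} gives $|\mu|=L_m|\lambda|$ and $m-1\le2|\lambda|^2\le m+1$.

At time $s_j$, the input acting on $[s_j,s_j+1]$ has already been issued.
Choose $\nu_j$ orthogonal to its $m-1$ predecessors and, if $m<n$, also to $y(s_j)$.
With $f=\cos\Theta$, choose its sign so that:
\[
-\int_0^1\dot f(r)\,\ip{\nu_j}{u(s_j+r-1)+b(s_j)}\,{\rm d}r\ge0 .
\]
On $[s_j,s_{j+1}]$, $b$ then solves a Lipschitz differential equation with known forcing, so the construction is well defined.
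Since $f(1)=0$, integration by parts gives:
\[
-\int_0^1\dot f(r)\ip{\nu_j}{\dot y(s_j+r)}\,{\rm d}r\ge\int_0^1f(r)\ip{\nu_j}{\dot b(s_j+r)}\,{\rm d}r .
\]
The integrand on the right is nonnegative.

Suppose that $|y|\le R$ at all times.
Sum the last inequality over $j<mT$, where $T$ is a large integer.
At most $2m$ windows stick out of $[1,T]$.
Their outer parts contribute $O(1)$ to the left side as $T\to\infty$, because $y$ is bounded and $\dot f$ has bounded variation on $[0,1]$.
We obtain:
\begin{equation}\label{eq:dual}
\int_1^T\ip{\mu}{\dot y}\,{\rm d}t\ge\int_1^T|\lambda|\,(L|\dot y|+1)\,{\rm d}t-O(1).
\end{equation}
If $L\ge L_m$, this implies $\int_1^T|\lambda|\,{\rm d}t=O(1)$, which is false.
For $n\ge2$ we have $L_n\le\frac\pi2(1+n^{-2})$.
So $R_n=\infty$ whenever $n\ge2$ and $\eps\le-n^{-2}$.

\emph{Part 3: the lower bound.}
We show that $R_n\ge\delta^{-3/2}/250$ for $\eps\ge0$.
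For $-c_1n^{-2}\le\eps<0$, monotonicity in $L$ then gives $R_n\ge n^3/250\ge\delta^{-3/2}/300$.

If $\delta>1/25$, the claim follows from $R_n\ge1/2$.
Otherwise $n\ge5$, and we use Part~2 with $m=n-1$.
Then $L_m\le1.63$ and $L/L_m\ge(1-\eps)\sqrt{1-m^{-2}}\ge1-\delta$.
Also, $|\lambda|$ varies by a factor of at most $1.3$ on $t\ge1$.
Let $\hat\mu=\mu/|\mu|$ and $\ell=\int_1^T|\dot y|\,{\rm d}t$.
Dividing \eqref{eq:dual} by $L_m$ and rearranging gives:
\begin{equation}\label{eq:align}
\int_1^T\big(|\dot y|-\ip{\hat\mu}{\dot y}\big)\,{\rm d}t+\frac{T}{1.63}\le1.3\,\delta\ell+O(1).
\end{equation}
The residual $r=\dot y-|\dot y|\hat\mu$ satisfies $|r|^2=2|\dot y|(|\dot y|-\ip{\hat\mu}{\dot y})$.
By \eqref{eq:align} and the Cauchy--Schwarz inequality, for large $T$:
\[
\textstyle\int_1^T|r|\,{\rm d}t\le\ell\sqrt{2.6\,\delta}\le0.33\,\ell .
\]

Let $D_j=\ip{\nu_j}{y(s_j+1)}$, and recall that $\ip{\nu_j}{y(s_j)}=0$.
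Let $\Pi(t)$ be the projection onto the orthogonal complement of the active $\nu_j$.
Since $\Pi\dot y=\Pi r$, we have $\ip y{\dot y}=\sum_{j\text{ active}}\ip{\nu_j}{y}\ip{\nu_j}{\dot y}+\ip{y}{\Pi r}$.
Integrating this identity gives:
\[
\textstyle\sum_{j<mT}D_j^2\le2R\ell\sqrt{2.6\,\delta}+O(1).
\]
Next, $\sin\Theta\ge\sin^2\Theta$ and \eqref{eq:trig} give $\ip{\sum_{j\text{ active}}\nu_j}{\hat\mu}\ge\sqrt{(m-1)/2}\ge0.61\sqrt m$.
Hence:
\[
\sum_{j<mT}D_j=\int_1^T\Big\langle\sum_{j\text{ active}}\nu_j,\ |\dot y|\hat\mu+r\Big\rangle{\rm d}t+O(1)\ge0.28\sqrt m\,\ell-O(1).
\]
Combine these two bounds through $(\sum D_j)^2\le mT\sum D_j^2$.
By \eqref{eq:align}, $\liminf\ell/T\ge1/(1.3\cdot1.63\,\delta)$.
Letting $T\to\infty$ yields:
\[
R\ge\frac{0.28^2}{2\sqrt{2.6}\cdot1.3\cdot1.63}\,\delta^{-3/2}\ge\frac{\delta^{-3/2}}{100}.
\]

\emph{Part 4: an adversary that uses one direction.}
If $\eps\le-1/20$, then $L\ge\frac32\ln3$.
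Let $b$ act in the first coordinate only, and write $y$ and $b$ for that coordinate.
Divide time into stages of length $2/3$.
In each stage there are two admissible options, $\dot b=\pm(L|\dot y|+1)$.

At the start $s$ of a stage, the input acting on $[s,s+1]$ is fixed.
For two trajectories driven by this input, the difference of $b$ equals the difference of $\dot y$.
While the first uses the plus sign and the second the minus sign, this difference $\Gamma$ satisfies $\dot\Gamma\ge L|\Gamma|+2$.
Let $W$ be the difference between the two options at $s+\frac13$.
At $s+\frac23$ it has grown to some $W'\ge{\rm e}^{L/3}W$, and the two outputs differ by at least $W/3$.

On $[s+\frac23,s+1]$, consider the four continuations $b^{\pm\pm}$, indexed by the signs in this stage and the next.
Apply $\dot\Gamma\ge L\Gamma+2$ to $b^{++}-b^{--}$, which starts at $W'$.
Apply $\dot\Gamma\ge-L\Gamma+2$ to $b^{-+}-b^{+-}$, which starts at $-W'$.
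Adding the results at time $s+1$ gives:
\[
(b^{++}-b^{+-})+(b^{-+}-b^{--})\ge2\sinh(L/3)\,(W'+2/L).
\]
The two brackets are the two possible values of $W$ in the next stage.
One option therefore leads to a value of at least $\frac12({\rm e}^{2L/3}-1)W+\frac23\ge W+\frac23$.
Choosing it in every stage makes $W$ unbounded, so $R_n=\infty$.
\end{proof}

The margin becomes a CBF guarantee by the standard tube construction \cite{mayne}.

\begin{corollary}\label{cor:cbf}
In the setting of Theorem~\ref{thm:main}, let $\eps\ge-c_1n^{-2}$.
Let $h$ be continuously differentiable with $|\nabla h|\le1$.
For $\bar v\ge0$, put $\sigma=C_1(b_h+L\bar v)\tau^2\delta^{-3/2}$, and assume $h(0)\ge\sigma$.
Let $y_{\rm r}$ be a reference with $y_{\rm r}=0$ for $t\le0$ and $\dot y_{\rm r}=v$, where, for some $\alpha_{\rm r}>0$:
\begin{equation}\label{eq:cbf}
|v|\le\bar v,\qquad\ip{\nabla h(y_{\rm r})}{v}\ge-\alpha_{\rm r}\big(h(y_{\rm r})-\sigma\big).
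\end{equation}
Apply the controller of Theorem~\ref{thm:main} to $\tilde y(t)=y(t)-y_{\rm r}(t-\tau)$, and add $v$ to its input.
This renders $\mathcal C$ safe.
Conversely, no controller renders a set of diameter less than $b_h\tau^2\delta^{-3/2}/300$ safe.
\end{corollary}

\begin{proof}
By the comparison lemma, $h(y_{\rm r})\ge\sigma$, so $v=0$ is always feasible in \eqref{eq:cbf}.
The error $\tilde y$ obeys \eqref{eq:system} with input $u-v$, and \eqref{eq:rate} with $b_h+L\bar v$ in place of $b_h$.
Hence $|\tilde y|\le\sigma$ and $h(y)\ge0$.
The converse follows from \eqref{eq:law} and $y(0)=0$.
\end{proof}

\begin{remark}
The exponent $3/2$ has two sources.
The uncertainty can sustain an average speed of order $\delta^{-1}$.
It can also make the output spread diffusively, while the controller can afford a restoring gain of only order $\delta$.
This costs a further factor $\delta^{-1/2}$.
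\end{remark}

\begin{example}
In Example~\ref{ex:truck}, the parameters of \cite{alan} give $L=\kappa=0.5$~s$^{-1}$.
By \eqref{eq:critical}, $3.14\text{ s}<\tau_{\rm cr}(1)<3.30\text{ s}$.
The critical delay reported in \cite{alan} for one linearized controller is approximately $\pi/(2\kappa)$.
It thus lies within five percent of the limit for all controllers that know the drift only through \eqref{eq:rate}.
A predictor that uses a model of the drift is not subject to this limit.
\end{example}

\section{Discussion}\label{sec:discussion}

Beyond $\pi/(2L)$, the usual linear designs fail, by the classical converse of the small-gain theorem.
Let $n\ge2$, and suppose that the same linear time-invariant law is used in every channel.
Suppose that it gives a scalar transfer function $G$ from $\dot b$ to $\dot y$ that is analytic in $\operatorname{Re}s>0$.
On $[0,\tau]$ this map is integration, whose $L^2$ norm is $2\tau/\pi$, so $\sup|G|\ge2\tau/\pi$.
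If $L\tau>\pi/2$, choose $s_0$ in this half-plane with $|G(s_0)|>1/L$, and identify two channels with $\mathbb C$.
Then $\dot b=\dot y/G(s_0)+b_h$ is admissible.
A bounded $y$ would have a Laplace transform $Y$ with $s^2(1-G(s)/G(s_0))Y(s)=b_hG(s)$, which is impossible at $s=s_0$.

Below $\pi/(2L)$, a simpler design is available.
It needs neither the nonlinear correction nor differentiation of $y$.
We take the first-order observer of \cite{dasmurray,alan}, drive it with the delayed input, and append a continuous-time version of the predictor in Lemma~\ref{lem:linear}.
With $\omega=\pi/(2\tau)$, $\xi(0)=0$ and $b_{\rm p}=0$ for $t<0$:
\begin{equation}\label{eq:finite}
\begin{aligned}
\hat b&=k_by-\xi,\qquad\dot\xi(t)=k_b\big(u(t-\tau)+\hat b(t)\big),\qquad u=-b_{\rm p}-\alpha y,\\
b_{\rm p}(t)&=\frac{k_b}{\omega}\hat b(t)+\int_0^\tau(\omega\sin\omega r-k_b\cos\omega r)\,b_{\rm p}(t-r)\,{\rm d}r .
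\end{aligned}
\end{equation}

\begin{theorem}\label{thm:finite}
Consider \eqref{eq:system} under Assumption~\ref{ass:rate}, with $y(0)=0$, zero input history and arbitrary $b(0)$.
If $\eps>0$, then \eqref{eq:finite} with $k_b=32/(\eps\tau)$ and $\alpha=\eps/(4\tau)$ gives:
\[
|y(t)|\le9\,\eps^{-3/2}\big(b_h\tau^2+\tau|b(0)|\,{\rm e}^{-\eps t/(32\tau)}\big).
\]
\end{theorem}

\begin{proof}
Let $\tau=1$, $k=k_b$ and $\beta=\eps/32$.
Now let $\Phi$ and $\Psi$ be the Laplace transforms of $\cos\omega r$ and $\sin\omega r$ restricted to $[0,1]$.
They satisfy:
\[
s\Phi=1-\omega\Psi,\quad s\Psi=\omega\Phi-{\rm e}^{-s},\quad\Psi(s)={\rm e}^{-s}\Phi(-s),\quad\Phi=\frac{s+\omega{\rm e}^{-s}}{s^2+\omega^2}.
\]
By these identities, the map from $b$ to $b_{\rm p}$ is $k^2/((s+k)^2\omega\Phi)$.
The error $e(t)=b(t)-b_{\rm p}(t-1)$ is the response of:
\[
G(s)=\frac{k^2}{(s+k)^2}\frac{\Psi(s)}{\omega\Phi(s)}+\frac1{s+k}+\frac{k}{(s+k)^2}
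\]
to $\dot b$ plus an impulse $b(0)$ at time zero.

Write $s=a+{\rm i}\nu$ with $a\ge-0.1$.
For $|\nu|\le\pi$:
\[
\operatorname{Re}\big({\rm e}^{{\rm i}\nu/2}\Phi(s)\big)\ge\min\{1,{\rm e}^{-a}\}\int_0^1\cos\omega r\,\sin\pi r\,{\rm d}r=\frac4{3\pi}\min\{1,{\rm e}^{-a}\},
\]
and $|\Phi'(s)|\le{\rm e}^{0.1}/2$.
For $|\nu|\ge\pi$, we have $|\omega{\rm e}^{-s}|<1.74$, so the closed form of $\Phi$ gives $|\Phi'/\Phi|\le\frac{2.74}{\pi-1.74}+\frac8{3\pi}<3$.
Thus $\Phi$ has no zero for $a\ge-0.1$, $G$ is bounded there, and $|\Phi'/\Phi|\le3$ for $|a|\le0.1$.
On the line $a=-\beta$ it follows that $|\Psi/\Phi|={\rm e}^\beta|\Phi(\beta+{\rm i}\nu)/\Phi(-\beta+{\rm i}\nu)|\le{\rm e}^{7\beta}$.
Hence, on this line:
\[
|G(s)|\le\Gamma\frac{k-\beta}{|s+k|},\qquad\Gamma\triangleq\frac{{\rm e}^{7\beta}+\pi/k}{\omega(1-\beta/k)^2}\le\frac{{\rm e}^{\eps/3}}{\omega}<0.9 .
\]

Fix $T$ and let $\|x\|^2=\int_0^T{\rm e}^{2\beta(t-T)}|x|^2{\rm d}t$.
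By Parseval's identity, causality and \eqref{eq:rate}:
\[
\|e\|\le\Gamma L\|\dot y\|+D,\qquad D\triangleq3.6\,\eps^{-1/2}\big(b_h+|b(0)|{\rm e}^{-\beta T}\big).
\]
With $y=0$ for $t<0$, the closed loop is $\dot y+\alpha y=e+\alpha\int_{t-1}^t\dot y\,{\rm d}r$.
Since $\alpha\ge2\beta$, integration by parts shows that the left side has squared norm at least $\|\dot y\|^2+\alpha|y(T)|^2$.
Moreover, $\Gamma L+\alpha{\rm e}^\beta\le(1-\eps){\rm e}^{\eps/3}+0.26\,\eps\le\theta\triangleq1-0.4\,\eps$.
Therefore:
\[
\theta\|\dot y\|+\sqrt{\alpha(1-\theta^2)}\,|y(T)|\le\big(\|\dot y\|^2+\alpha|y(T)|^2\big)^{1/2}\le\theta\|\dot y\|+D .
\]
Finally, $\alpha(1-\theta^2)\ge0.16\,\eps^2$, which gives the claim.
\end{proof}

By Theorem~\ref{thm:main}, for a start at rest, the explicit design \eqref{eq:finite} is optimal up to a universal factor whenever $\eps\ge n^{-2}$.
The nonlinear correction can improve the order of the margin only when $\eps<n^{-2}$.

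\section{Conclusions}\label{sec:conclusions}

For delayed integrators with the rate bound \eqref{eq:rate}, we determined the least safety margin up to universal factors.
The result holds in every dimension, for all delays up to $(1+c_1n^{-2})\pi/(2L)$.
We also showed that the critical delay exceeds $\pi/(2L)$ by a relative amount of order exactly $n^{-2}$.

Several questions are not settled here.
The exact value of $\tau_{\rm cr}(n)$ is unknown, as is the margin for delays between the two bounds in \eqref{eq:critical}.
The nonlinear correction is shown to exist, but it is not given by a formula.
The lower bounds use the whole class \eqref{eq:rate}, and need not hold for memoryless uncertainties $p(y,t)$ alone.
Measurement noise, input bounds and state-dependent input matrices are not treated.

\end{document}
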